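# Stimulus timing can suspend Hebbian competition among three orthogonal concepts, but not between two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hebbian neuron that initially responds to many stimuli is expected to settle on one stimulus, or on one concept. We ask whether stimulus timing can prevent this in the threshold model of concept cells due to Calvo Tapia, Tyukin, and Makarov. We allow any schedule that is fixed in advance and gives each input unlimited total exposure. If all pairwise inner products of the stimuli are below the square of the normalized threshold, almost every active neuron becomes selective, and this bound is sharp. Almost every active neuron also chooses between two concepts whose items are orthogonal and satisfy the model's association condition. With three or more concepts of at least two items each, this fails. For suitable item strengths, a periodic schedule keeps the neuron responding to all the concepts forever, from an open set of initial weights.

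---

Some neurons in the human medial temporal lobe respond to one person or object and to little else [1]. High input dimension offers an explanation: a single threshold neuron can separate one random stimulus from exponentially many others [2,3]. Calvo Tapia, Tyukin, and Makarov [4] developed this idea into a two-stratum model of concept cells. A local Hebbian rule makes the first stratum selective and lets the second bind successive items into concepts, without lateral connections.

The analysis of learning in [4] follows a neuron exposed to one stimulus, or to one concept. A randomly initialized neuron, however, responds to many, and they pull its weights in turn. Simulations in [4] show the median number of detected stimuli falling from 25 to 1. Must such a competition have a winner? Or can the order and duration of the presentations keep the neuron undecided?

The closest results known to us leave this question open. The selectivity theory of Bienenstock, Cooper, and Munro [5] works with dynamics averaged over the stimuli. So does the description of attractors and basins by Ocker and Buice [6], for polynomial rules and orthogonally decomposable input correlations. Dexheimer, Gaudlitz, and Schmidt-Hieber [7] go beyond averaging for a spike-timing rule, with random input and a small learning rate. Lynch and Mallmann-Trenn [8] allow interleaved concepts, but use a winner-take-all circuit to select the neuron that learns.

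In this letter, we answer the question for the rule of [4], without averaging and at any learning rate. In the selective stratum, timing cannot prevent a choice as long as correlations stay below a sharp bound. In the concept stratum, the answer depends on the number of competitors.

Consider a neuron receiving distinct nonzero inputs $\boldsymbol h_1,\dots,\boldsymbol h_L\in\mathbb R^n$. Its weights obey the thresholded version [4] of Oja's rule [9]:

$$
\dot{\boldsymbol w}=\alpha\sum_{i=1}^L\sigma_i(t)\,H(v_i-\theta)\,(\beta^2\boldsymbol h_i-v_i\boldsymbol w),\qquad v_i=\langle\boldsymbol w,\boldsymbol h_i\rangle, \tag{1}
$$

where $H(u)=\max\{0,u\}$ and $\alpha,\beta,\theta>0$. The functions $\sigma_i(t)\in\{0,1\}$ mark disjoint presentation windows, with finitely many switches in finite time. We call them a *schedule* if $\int_0^\infty\sigma_i\,dt=\infty$ for every $i$. A schedule may depend on the inputs, but it does not react to the neuron.

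The neuron *detects* input $i$ if $v_i>\theta$. It is *active* if it detects some input at $t=0$; otherwise its weights never change. "Almost every neuron" means all initial weights outside a Lebesgue null set, which may depend on the schedule. We write $\tau=\theta/\beta$ for the normalized threshold.

We begin with the selective stratum.

**Result 1.** *Assume that*

$$
\langle\boldsymbol h_i,\boldsymbol h_j\rangle<\tau^2\quad\text{for all } i\ne j. \tag{2}
$$

*Then, under any schedule, the set of detected inputs never grows, and almost every active neuron detects exactly one input $\boldsymbol h_i$ from some time on. If $\|\boldsymbol h_i\|>\tau$, then $\boldsymbol w(t)\to\beta\boldsymbol h_i/\|\boldsymbol h_i\|$.*

*The constant $\tau^2$ cannot be increased. For any $\tau<1$ and $\mu\in(\tau^2,1)$, in a large enough dimension, there are unit inputs with pairwise inner products $\mu$ and a cyclic schedule under which all inputs remain detected forever, from an open set of initial weights.*

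The proof is in Appendices A–C. For unit inputs, a neuron already aligned with one stimulus rejects the others whenever the inner products are at most $\tau$. Guaranteeing that learning reaches such a state requires the smaller bound $\tau^2$.

High dimension supplies this margin. Take $\boldsymbol h_i=\sqrt{3/n}\,\boldsymbol x_i$, with $\boldsymbol x_i$ independent and uniform in $[-1,1]^n$, as in [4]. Then (2) holds with probability at least

$$
1-\tfrac12L^2e^{-0.46\,\tau^4n}. \tag{3}
$$

Thus, even with exponentially many stimuli, all active neurons of a randomly initialized stratum become selective with high probability, whatever the schedule.

Let us now turn to the concept stratum. There are $q$ concepts of $K$ items each. Following [4], we encode the items by nonzero, pairwise orthogonal vectors $\boldsymbol y_{gk}\in\mathbb R^m_+$. Short-term memory accumulates them, so an *episode* of concept $g$ delivers in succession the inputs

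$$
\boldsymbol h_{gk}=\boldsymbol y_{g1}+\dots+\boldsymbol y_{gk},\qquad k=1,\dots,K. \tag{4}
$$

We call the code *admissible* if it satisfies the association condition from the supplement of [4]:

$$
\beta\|\boldsymbol y_{gk}\|^2>\theta\|\boldsymbol h_{gK}\|\quad\text{for all } g,k. \tag{5}
$$

This says that a neuron aligned with a whole concept detects each of its items. We apply rule (1) to the $qK$ inputs (4).

**Result 2.** *Let $q\le2$ or $K=1$. For any admissible code and any schedule, almost every active neuron eventually detects all $K$ inputs of one concept and no input of any other.*

**Result 3.** *Let $q\ge3$, $K\ge2$, and $m\ge qK$. For any $\alpha,\beta,\theta>0$, there are an admissible code, a periodic schedule made of complete episodes, and a nonempty open set of initial weights from which the neuron detects all $qK$ inputs at all times.*

These results, proved in Appendices D and E, cover every pair $(q,K)$. They also show that a competitor can protect a memory. Take $q=3$ in Result 3 and delete the episodes of one concept. By Result 2, almost every neuron in the open set then loses one of the remaining two.

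The coexistence is an effect of timing. If the $\sigma_i(t)$ are replaced by positive constant frequencies, no equilibrium that detects two or more concepts is asymptotically stable (Appendix F).

The mechanism is as follows. Competition amplifies any imbalance between concepts. With two concepts the imbalance keeps its sign, so it grows until one is lost. With three, competition in a cyclic order rotates the imbalance as it grows, and can reverse it. Meanwhile, the second input of each concept holds a record of the original state. Mixing the reversed imbalance with this record cancels it. When $K=1$, there is nowhere to keep the record.

In conclusion, selectivity under (2) and the choice between two admissible concepts hold under every schedule, whereas the choice among three concepts does not. Our construction uses very unequal item strengths and window lengths, and its open set may be small. We do not claim that coexistence is typical, and we leave open whether it can occur with equal windows.

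---

# Supplemental material

The proofs are self-contained but borrow several known ideas. Homogeneous coordinates are standard for Riccati equations. Showing that an exceptional set is null because it contains no ordered pair comes from Hirsch's theory of monotone systems [10]. The moves in Appendix E are the attracting and repelling updates of signed networks [11], and stabilization by switching is a classical theme in control [12].

## Appendix A: Homogeneous coordinates and stalled learning

### 1. Lifting the dynamics

Dividing $\boldsymbol w$ by $\beta$ and multiplying time by $\alpha\beta^2$ turns (1) into

$$
\dot{\boldsymbol w}=\sum_i\sigma_ir_i(\boldsymbol h_i-v_i\boldsymbol w),\qquad r_i=H(v_i-\tau). \tag{A1}
$$

Put $G_{ij}=\langle\boldsymbol h_i,\boldsymbol h_j\rangle$ and $\gamma=\sum_i\sigma_ir_iv_i\ge0$. Since

$$
\frac{d}{dt}(\|\boldsymbol w\|^2-1)=-2\gamma(\|\boldsymbol w\|^2-1),
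$$

solutions are bounded and exist for all $t\ge0$.

A *lift* of a solution is a pair $(\boldsymbol U,T)$ with $T>0$, $\dot T=\gamma T$, and $\boldsymbol U=T\boldsymbol w$. It is unique up to a positive factor and satisfies

$$
\dot{\boldsymbol U}=\sum_i\sigma_iH(Y_i)\boldsymbol h_i,\qquad Y_i=\langle\boldsymbol U,\boldsymbol h_i\rangle-\tau T,\qquad E:=\|\boldsymbol U\|^2-T^2=\text{const}. \tag{A2}
$$

By Gronwall's inequality, the map $\boldsymbol w(0)\mapsto\boldsymbol w(t_0)$ is bi-Lipschitz on bounded sets. Preimages of null sets are therefore null, and it suffices to exclude null sets of states at integer times $t_0$. All sets excluded below are Borel, by continuous dependence on initial data.

Let $D(t)$ be the set of detected inputs. During a window of input $i$, either $r_i=0$ and nothing moves, or $r_i>0$ and

$$
\dot r_i=r_i(G_{ii}-v_i^2) \tag{A3}
$$

keeps $r_i$ positive. Hence $D(t)$ is never empty for an active neuron.

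If $D(t)=\{i\}$ for all large $t$ and $\|\boldsymbol h_i\|>\tau$, then (A3) gives $v_i\to\|\boldsymbol h_i\|$. It follows that $T\to\infty$, $\|\boldsymbol w\|\to1$, and $\boldsymbol w\to\boldsymbol h_i/\|\boldsymbol h_i\|$. This is the single-stimulus case treated in [4].

### 2. Solutions with bounded $T$

**Lemma 1.** *For any inputs and schedule, and outside a null set of initial weights, a solution with bounded $T$ has at most one input that is detected at arbitrarily large times.*

*Proof.* Since $\dot T\ge\tau\sum_i\sigma_iH(Y_i)$, boundedness of $T$ implies that $\boldsymbol U$ converges. So $\boldsymbol w$ tends to some $\boldsymbol w_\infty$. Unlimited exposure forces $\langle\boldsymbol w_\infty,\boldsymbol h_i\rangle\le\tau$ for all $i$. Let $A$ be the set of indices with equality. From some integer time $t_0$ on, only inputs in $A$ are detected.

Fix $t_0$ and $A$ with $|A|\ge2$. Let $Z$ be the set of corresponding states $\boldsymbol w(t_0)$, assumed nonempty, and put $V=\operatorname{span}\{\boldsymbol h_i:i\in A\}$. Distinct vectors having the same nonzero product with $\boldsymbol w_\infty$ are not parallel, so $\dim V\ge2$. The projection $\boldsymbol p$ of $\boldsymbol w_\infty$ onto $V$ is determined by $\langle\boldsymbol p,\boldsymbol h_i\rangle=\tau$, $i\in A$. It is therefore the same for all solutions from $Z$.

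Take two states in $Z$ with equal norms and the same component $\boldsymbol w_\perp$ orthogonal to $V$. Lift them with $T(t_0)=T'(t_0)=1$, where primes mark the second solution. Then $E=E'$. Define

$$
Q=\|\boldsymbol U-\boldsymbol U'\|^2-(T-T')^2=2E+2\big(TT'-\langle\boldsymbol U,\boldsymbol U'\rangle\big).
$$

Because $H$ is nondecreasing,

$$
\dot Q=2TT'\sum_i\sigma_i(r_i-r_i')(v_i-v_i')\ge0. \tag{A4}
$$

We have $\boldsymbol U(\infty)=T_\infty\boldsymbol p+\boldsymbol w_\perp$, so $E=T_\infty^2(\|\boldsymbol p\|^2-1)+\|\boldsymbol w_\perp\|^2$. The same holds with $T'_\infty$. Thus $\|\boldsymbol p\|=1$ or $T_\infty=T'_\infty$, and in either case

$$
Q(\infty)=(T_\infty-T'_\infty)^2(\|\boldsymbol p\|^2-1)=0.
$$

By (A4), $\|\boldsymbol w(t_0)-\boldsymbol w'(t_0)\|^2=Q(t_0)\le0$. Hence $Z$ meets each sphere in $\boldsymbol w_\perp+V$ centered at $\boldsymbol w_\perp$ at most once. Fubini's theorem in polar coordinates shows that $Z$ is null. ∎

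## Appendix B: Comparison of two solutions with $T\to\infty$

In Appendices B–D, $c$ and $C$ denote positive constants that depend only on the inputs and $\tau$. We fix $\varepsilon\in(0,1)$ small enough in terms of these data.

Fix an index set $A$ and a time $t_0$. Call a solution *settled* if $T\to\infty$, no input outside $A$ is detected for $t\ge t_0$, and for all such $t$

$$
\|\boldsymbol w\|^2\le1+\varepsilon,\qquad \boldsymbol U=\boldsymbol e+\sum_{j\in A}u_j\boldsymbol h_j. \tag{B1}
$$

Here $\boldsymbol e$ is constant, $\|\boldsymbol e\|\le\varepsilon T(t_0)$, $u_j>0$, and $\dot u_j=\sigma_jH(Y_j)$. By (A2), a solution with $T\to\infty$ that eventually detects only inputs in $A$ is settled for every large $t_0$.

Consider lifts of two settled solutions such that $E=E'$ and $\boldsymbol U-\boldsymbol U'=\sum_{j\in A}a_j\boldsymbol h_j$ at $t_0$. This representation persists if we let $\dot a_j=\dot u_j-\dot u_j'$. Put

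$$
b_j=u_j+u_j',\qquad S=T+T',\qquad \bar{\boldsymbol w}=\frac{\boldsymbol U+\boldsymbol U'}{S},\qquad M_{ij}=G_{ij}-\tau\langle\bar{\boldsymbol w},\boldsymbol h_j\rangle.
$$

The equality $E=E'$ gives $T-T'=\langle\bar{\boldsymbol w},\boldsymbol U-\boldsymbol U'\rangle$. Therefore

$$
Y_i-Y_i'=\sum_jM_{ij}a_j. \tag{B2}
$$

Also $\sum_jM_{ij}b_j=\langle\boldsymbol h_i-\tau\bar{\boldsymbol w},\,S\bar{\boldsymbol w}-\boldsymbol e-\boldsymbol e'\rangle$, and $\|\bar{\boldsymbol w}\|^2\le1+\varepsilon$ by convexity. Hence

$$
Y_i+Y_i'\le\sum_jM_{ij}b_j+C\varepsilon S. \tag{B3}
$$

**Lemma 2.** *Let $Z$ be a Borel set of states and let $\boldsymbol f\ne0$. Suppose that no two lifts of states in $Z$ satisfy $E=E'$ and $\boldsymbol U-\boldsymbol U'=\lambda\boldsymbol f$ with $\lambda>0$. Then $Z$ is null.*

*Proof.* On $T>0$, the map $(\boldsymbol U,T)\mapsto(\boldsymbol U,E)$ is a diffeomorphism onto its image. In the new coordinates, the cone $\{(T\boldsymbol w,T):\boldsymbol w\in Z,\ T>0\}$ meets each line parallel to $(\boldsymbol f,0)$ at most once. So the cone is null, and hence so is $Z$. ∎

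## Appendix C: Selectivity under an arbitrary schedule

### 1. The receptive field only shrinks

Assume (2). Equation (A1) gives

$$
\dot v_j=\sigma_jr_j(G_{jj}-v_j^2)+\sum_{i\ne j}\sigma_ir_i(G_{ij}-v_iv_j).
$$

When $v_j\ge\tau$, the last sum is nonpositive. Thus $\dot r_j\le G_{jj}r_j$ almost everywhere, and once $r_j$ is zero it remains zero. Therefore $D(t)$ never grows. For an active neuron, it eventually equals a nonempty set $A$.

By Appendix A, the first part of Result 1 follows once we exclude the case $|A|\ge2$, $T\to\infty$.

### 2. Ties have measure zero

Let $Z$ consist of the states at $t_0$ of settled solutions with $D(t)=A$ for all $t\ge t_0$. Say $1,2\in A$. We apply Lemma 2 with $\boldsymbol f=\boldsymbol h_1-\boldsymbol h_2$. Suppose, for a contradiction, that two lifts have $E=E'$ and $a(t_0)=(\lambda,-\lambda,0,\dots,0)$ with $\lambda>0$.

Since $\langle\bar{\boldsymbol w},\boldsymbol h_j\rangle>\tau$ for $j\in A$, condition (2) gives $M_{ij}\le-c$ for $i\ne j$.

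Put $B=\sum_jb_j$. Take the inner product of $S\bar{\boldsymbol w}=\boldsymbol e+\boldsymbol e'+\sum_jb_j\boldsymbol h_j$ first with $\bar{\boldsymbol w}$ and then with $\boldsymbol h_i$. This yields $\tau B\le CS$ and $\tau S\le CB+C\varepsilon S$, so $cS\le B\le CS$. From (B3),

$$
0<G_{ii}b_i-c(B-b_i)+C\varepsilon S.
$$

Consequently $cS\le b_i\le CS$ for each $i\in A$.

The ratios $\xi_i=a_i/b_i$ are bounded, because $|\dot a_i|\le\dot b_i$. By (B2), they satisfy

$$
\dot\xi_i=\sigma_i\Big[\sum_{j\ne i}k_{ij}(\xi_i-\xi_j)+\eta_i\xi_i\Big], \tag{C1}
$$

where

$$
k_{ij}=-\frac{M_{ij}b_j}{b_i},\qquad \eta_i=\frac{\sum_jM_{ij}b_j-Y_i-Y_i'}{b_i}.
$$

The bounds above give $c_0\le k_{ij}\le C_0$ for positive constants $c_0,C_0$. By (B3), $\eta_i\ge-C\varepsilon\ge-c_0/2$.

Initially $\max_i\xi_i>0>\min_i\xi_i$. While this holds, the bracket in (C1) is at least $c_0\xi_i/2>0$ at a maximizing index. Likewise, it is negative at a minimizing index. So the maximum never decreases and the minimum never increases.

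Let $\ell>0$ be the limit of the maximum. For a small fixed $\nu>0$, whenever $\xi_i\ge(1-\nu)\ell$, the bracket is at least

$$
\tfrac12c_0(1-\nu)\ell-C_0|A|\nu\ell\ge\tfrac14c_0\ell.
$$

Some $\xi_i$ exceeds $(1-\nu)\ell$ at some time. It then stays above that level and obeys $\dot\xi_i\ge\sigma_ic_0\ell/4$. Since $\int\sigma_i\,dt=\infty$, this contradicts boundedness. Hence $Z$ is null.

### 3. Sharpness of the bound

Let $\tau^2<\mu<1$, and take $L$ unit vectors in $\mathbb R^L$ with pairwise inner products $\mu$. Their normalized sum $\boldsymbol w_*$ has all potentials equal to

$$
v_*=\sqrt{\mu+(1-\mu)/L}>\sqrt\mu>\tau.
$$

The field $\boldsymbol F(\boldsymbol w)=\sum_i(v_i-\tau)(\boldsymbol h_i-v_i\boldsymbol w)$ vanishes at $\boldsymbol w_*$. Its derivative there acts as the scalar $-2Lv_*(v_*-\tau)$ along $\boldsymbol w_*$, and as $1-\mu-Lv_*(v_*-\tau)$ on the orthogonal complement. Both are negative for large $L$. Thus $\langle\boldsymbol F(\boldsymbol w),\boldsymbol w-\boldsymbol w_*\rangle\le-c\|\boldsymbol w-\boldsymbol w_*\|^2$ on a small closed ball around $\boldsymbol w_*$, on which all inputs are detected.

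Present the inputs cyclically in windows of length $\Delta$. On this ball the period map is $P(\boldsymbol w)=\boldsymbol w+\Delta\boldsymbol F(\boldsymbol w)+O(\Delta^2)$, so

$$
\|P(\boldsymbol w)-\boldsymbol w_*\|^2\le(1-2c\Delta)\|\boldsymbol w-\boldsymbol w_*\|^2+O(\Delta^2).
$$

For small $\Delta$, the ball maps into itself and all inputs stay detected throughout each period. This completes the proof of Result 1. ∎

### 4. Random stimuli

For independent $X,X'$ uniform in $[-1,1]$,

$$
\mathbb E\,e^{3\lambda XX'}=\sum_{k\ge0}\frac{(9\lambda^2)^k}{(2k+1)^2(2k)!}\le e^{0.54\lambda^2}.
$$

Indeed, the ratio of term $k+1$ to term $k$ is $\frac{4.5(2k+1)}{(2k+3)^2}\frac{\lambda^2}{k+1}\le\frac{0.54\lambda^2}{k+1}$. Chernoff's bound gives $\mathbb P(G_{ij}\ge\tau^2)\le e^{-n\tau^4/2.16}$. A union bound over pairs yields (3).

## Appendix D: Choice between two concepts

For $K=1$ the inputs are orthogonal, so Result 2 follows from Result 1. Let $q\le2$, and let $I_g$ index the inputs of concept $g$. Equations (4) and (5) imply

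$$
G_{ij}>\tau\|\boldsymbol h_j\|\ \text{ within a concept},\qquad G_{ij}=0\ \text{ between concepts}. \tag{D1}
$$

### 1. Reduction to permanent coexistence

By (D1), all $\|\boldsymbol h_i\|>\tau$. An active neuron that eventually detects just one input therefore has $T\to\infty$. Together with Lemma 1, this shows that $T\to\infty$ for almost every active neuron.

If no input of a concept is detected at some time, none ever is again. Its own windows then have no effect, while other windows leave its products $\langle\boldsymbol U,\boldsymbol h_j\rangle$ unchanged and cannot decrease $T$.

Suppose only concept $g$ survives. Then $\boldsymbol w=\sum_{j\in I_g}\lambda_j(t)\boldsymbol h_j+o(1)$ with $\lambda_j\ge0$. Since $\|\boldsymbol w\|\to1$, we have $\sum_j\lambda_j\|\boldsymbol h_j\|\ge1-o(1)$. For every $i\in I_g$, this gives

$$
\liminf_{t\to\infty}v_i\ge\min_{j\in I_g}\frac{G_{ij}}{\|\boldsymbol h_j\|}>\tau,
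$$

as required. It remains to exclude solutions with $T\to\infty$ that detect some input of each of two concepts at all times.

### 2. An imbalance keeps its sign

Let $Z$ consist of the states at $t_0$ of such solutions that are settled with $A=I_1\cup I_2$. We apply Lemma 2 with $\boldsymbol f=\sum_{j\in I_1}\boldsymbol h_j$. Suppose that two lifts have $E=E'$, with $a_j(t_0)=\lambda>0$ on $I_1$ and $a_j(t_0)=0$ on $I_2$.

Detection of concept $g$ and (B1) give $\tau T\le C\sum_{j\in I_g}u_j+C\varepsilon T$. The same holds for the primed solution. Thus $\sum_{j\in I_g}b_j\ge cS$ for $g=1,2$. By (D1),

$$
c\le\langle\bar{\boldsymbol w},\boldsymbol h_j\rangle\le\sqrt{1+\varepsilon}\,\|\boldsymbol h_j\|.
$$

As in Appendix C, this yields $\sum_jb_j\le CS$. It also gives $c\le M_{ij}\le C$ within a concept and $M_{ij}\le-c$ between concepts.

By (B2), $\dot a_i=\sigma_i\chi_i\sum_jM_{ij}a_j$, where $\chi_i\in[0,1]$ is a difference quotient of $H$. Reversing the signs of the $a_j$ on $I_2$ makes all coefficients of this linear system nonnegative. Hence $a_j\ge0$ on $I_1$ and $a_j\le0$ on $I_2$ for all $t\ge t_0$.

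### 3. The imbalance grows until a concept is lost

For $i\in I_1$, set

$$
P_i=\sum_{j\in I_1}M_{ij}a_j,\qquad R_i=\sum_{j\in I_1}M_{ij}b_j,\qquad \xi(t)=\min_{i\in I_1}\frac{P_i}{R_i}.
$$

Then $cS\le R_i\le CS$. By (B2) and (B3), there is a constant $\nu\in(0,1)$ with

$$
Y_i-Y_i'\ge P_i\ge0,\qquad Y_i+Y_i'\le R_i-cS+C\varepsilon S\le(1-\nu)R_i. \tag{D2}
$$

It follows that

$$
\dot a_i\ge\min\Big\{1,\frac{\xi(t)}{1-\nu}\Big\}\,\dot b_i,\qquad i\in I_1. \tag{D3}
$$

Indeed, if $Y_i'\le0$, then $\dot a_i=\dot b_i$. Otherwise $Y_i\ge Y_i'>0$, and (D2) applies directly.

Choose $\xi_0\in(0,1)$ with $a_j(t_0)>\xi_0b_j(t_0)$ on $I_1$. While these inequalities hold, $\xi\ge\xi_0$, and by (D3) the differences $a_j-\xi_0b_j$ do not decrease. So they hold forever, and $\ell:=\liminf_{t\to\infty}\xi(t)>0$.

For $0<\ell_1<\ell$, put $\ell_2=\min\{1,\ell_1/(1-\nu)\}$. Integrating (D3) gives $a_j\ge\ell_2b_j-O(1)$ on $I_1$. Since $R_i\to\infty$, we get $\ell\ge\ell_2$. Letting $\ell_1$ increase to $\ell$ shows that $\ell\ge1$.

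For large $t$, therefore, $P_i>(1-\nu)R_i$ for every $i\in I_1$. By (D2), $Y_i'<0$ for all these $i$. The primed solution has lost concept 1, a contradiction. Thus $Z$ is null, which proves Result 2. ∎

## Appendix E: Coexistence of three or more concepts

### 1. The code

Scaling all inputs by a common factor only rescales $\tau$ and time, so we may choose $\tau$ freely. For a large $N$, put $\delta=N^{-2}$ and $\tau=\delta^2/2$. Place the items on distinct coordinate axes, with

$$
\|\boldsymbol y_{g2}\|^2=1-\delta^2,\qquad \|\boldsymbol y_{gk}\|=\delta\quad(k\ne2).
$$

For large $N$ we have $\|\boldsymbol h_{gK}\|<2$, so (5) holds.

At first we present only the $2q$ inputs $\boldsymbol h_{g1}$, called *leaders*, and $\boldsymbol h_{g2}$, called *followers*. Let $\hat{\boldsymbol h}_i$ be these inputs normalized to unit length, and let $V$ be their span. Write $i^*$ for the partner of $i$ in the same concept. Then $\langle\hat{\boldsymbol h}_i,\hat{\boldsymbol h}_{i^*}\rangle=\delta$.

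The unit sphere of $V$ is invariant. On it we write $\boldsymbol U=\sum_iz_i\hat{\boldsymbol h}_i$ and $T=\|\boldsymbol U\|$. A window of input $i$ changes only $z_i$. In the time variable $\|\boldsymbol h_i\|^2t$, Eq. (A2) becomes

$$
\dot z_i=H(z_i+\delta\phi_i),\qquad
\phi_i=\begin{cases}z_{i^*}-\tfrac12\|\boldsymbol U\|&\text{for a leader},\\[2pt] z_{i^*}-\tfrac\delta2\|\boldsymbol U\|&\text{for a follower}.\end{cases} \tag{E1}
$$

Input $i$ is detected exactly when $z_i+\delta\phi_i>0$. These equations commute with multiplication of $z$ by a positive constant.

### 2. Realization of linear moves

A *move* replaces one coordinate by

$$
z_i\leftarrow sz_i+(1-s)z_j \tag{E2}
$$

and leaves the others fixed. It is a *push* if $i$ and $j$ are different leaders and $s>1$. It is a *pull* if $j=i^*$ and $0<s<1$.

**Lemma 3.** *For each push or pull $\Lambda$, there are a constant $\rho>0$ and a finite sequence of windows, with lengths depending on $N$, that take $z^0$ to $\rho N^2(\Lambda z^0+o(1))$ as $N\to\infty$. For large $N$, all $2q$ inputs stay detected throughout. Both claims hold uniformly on compact sets where $z^0$ and $\Lambda z^0$ have positive entries.*

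*Proof.* Let $\kappa=-1/2$ for a push, $\kappa=1/2$ for a pull that moves a leader, and $\kappa=1$ for a pull that moves a follower. Put $\rho=(1-s)/(s\kappa)>0$.

Say that a window has *gain* $\Gamma$ if its length in (E1) is $\ln\Gamma$. With $i,j$ as in (E2), present:

1. each input $l\ne i$ in turn, with gain $N$;
2. input $j$, with gain $\rho N$;
3. input $i$, with gain $sN$;
4. each input $l\ne j$ in turn, with gain $\rho N$.

Coordinates never decrease, and $\phi_l=O(\max_kz_k)$. By Gronwall's inequality, throughout a window of input $l$ with gain $O(N)$,

$$
z_l=O\Big(N\big(z_l(0)+\delta\max_{k\ne l}z_k\big)\Big).
$$

Hence all coordinates are $O(N)$ in step 1, all except $z_j$ are $O(N)$ in steps 2 and 3, and all are $O(N^2)$ throughout. While the presented input is detected,

$$
z_l(t)=e^t\Big[z_l(0)+\int_0^te^{-u}\,\delta\phi_l(u)\,du\Big]. \tag{E3}
$$

In step 1, every $\delta\phi_l$ is $o(1)$. All inputs are detected, and the step ends with $z_l=N(z_l^0+o(1))$ for $l\ne i$. From then on $\delta\phi_l=O(1)$, so these inputs remain detected. By (E3), step 2 ends with $z_j=\rho N^2(z_j^0+o(1))$.

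During steps 2 and 3 we have $\|\boldsymbol U\|=z_j+O(N)$, and so $\delta\phi_i=\kappa\delta z_j+o(1)$. Input $i$ stays detected, because

$$
z_i+\delta\phi_i\ge\min\{z_i^0,\ z_i^0+\kappa\rho z_j^0\}-o(1)
$$

and $z_i^0+\kappa\rho z_j^0=(\Lambda z^0)_i/s>0$. By (E3), step 3 ends with

$$
z_i=sN\big(z_i^0+\kappa\rho z_j^0+o(1)\big)=N\big((\Lambda z^0)_i+o(1)\big).
$$

In step 4, every coordinate is at least a positive constant times $N$, while $\delta\phi_l=O(1)$. All inputs are detected, and each coordinate other than $z_j$ is multiplied by $\rho N(1+o(1))$. ∎

### 3. A sequence of moves that cancels the imbalance

Take three concepts and label their leaders 1, 2, 3. Apply the pushes $(i,j)=(1,2),(3,1),(2,3)$ in this order, each with $s=3$. They act on $(z_1,z_2,z_3)^{\mathsf T}$ by the matrix $W$, where

$$
W=\begin{pmatrix}3&-2&0\\12&-5&-6\\-6&4&3\end{pmatrix},\qquad
W^2=\begin{pmatrix}-15&4&12\\12&-23&12\\12&4&-15\end{pmatrix}.
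$$

Two such rounds therefore reverse the imbalance and amplify it 27 times:

$$
z_i\mapsto\bar z-27(z_i-\bar z),\qquad \bar z=\frac{3z_1+z_2+3z_3}{7}. \tag{E4}
$$

For the moment, allow pulls with $s=0$. Define a *block* of moves on the three concepts:

1. Copy each leader into its follower, using $s=0$.
2. Apply the two rounds of pushes.
3. Pull each leader toward its follower, with $s=1/28$.
4. Copy each leader into its follower again.

During the pushes, the followers hold the original values of the leaders. By (E4), the block thus sets all six coordinates equal to $\bar z$.

Apply blocks to the concepts $(1,2,g)$ for $g=3,\dots,q$ in turn. Each final coordinate is a convex combination of the initial ones, with weight at least $7^{-q}$ on the first leader. So $\min_i z_i$ does not decrease, and $\max_iz_i-\min_iz_i$ is multiplied by at most $1-7^{-q}$. The cone

$$
\mathcal C=\{z>0:\ \max_iz_i\le(1+\eta)\min_iz_i\}
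$$

is therefore mapped into its interior for every $\eta>0$.

Every move fixes $(1,\dots,1)$. Fix $\eta$ so small that all intermediate vectors are positive when $z\in\mathcal C$. The cone is compact up to scaling, so both properties survive when each $s=0$ is replaced by a small fixed $s>0$.

Now apply Lemma 3 to each move, and fix $N$ large. We obtain a finite sequence of windows that maps $\mathcal C$ into its interior and keeps all $2q$ inputs detected. The remaining inputs are detected too, since $\langle\boldsymbol w,\boldsymbol h_{gk}\rangle=\langle\boldsymbol w,\boldsymbol h_{g2}\rangle$ for $k>2$ and $\boldsymbol w\in V$.

### 4. An open set of weights and complete episodes

For $0<\zeta<1/2$, define

$$
\mathcal N=\Big\{\boldsymbol w=\sum_iz_i\hat{\boldsymbol h}_i+\boldsymbol w_\perp:\ z\in\mathcal C,\ \boldsymbol w_\perp\perp V,\ \|\boldsymbol w_\perp\|\le\zeta,\ \big|\|\boldsymbol w\|^2-1\big|\le\zeta\Big\}.
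$$

This set is compact and has nonempty interior in $\mathbb R^m$. As $\zeta\to0$, it shrinks to the set of states just treated. For small $\zeta$, continuity therefore shows that solutions from $\mathcal N$ detect all inputs during our sequence of windows and end with $z$ in the interior of $\mathcal C$.

By (A2), the sequence divides $\boldsymbol w_\perp$ by the growth factor of $T$, which exceeds 1. It divides $\|\boldsymbol w\|^2-1$ by the square of that factor. Hence it maps $\mathcal N$ into its interior.

By compactness, this inclusion and the strict detection inequalities survive the insertion of sufficiently short extra windows. Use such windows to complete each presentation of $\boldsymbol h_{g1}$ or $\boldsymbol h_{g2}$ to a full episode $\boldsymbol h_{g1},\dots,\boldsymbol h_{gK}$, and repeat the resulting sequence periodically. Every input then has unlimited exposure. Every solution starting in $\mathcal N$ returns to $\mathcal N$ after each period and detects all $qK$ inputs at all times. This proves Result 3. ∎

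## Appendix F: Comparison with the averaged dynamics

Consider the inputs (4), and replace $\sigma_i(t)$ in (A1) by constants $p_i>0$. An equilibrium that detects an input has $\gamma>0$, and hence $\|\boldsymbol w\|=1$. On the unit sphere, the dynamics is gradient ascent of $\mathcal F=\frac12\sum_ip_ir_i^2$.

Suppose the equilibrium detects two concepts. Let $\boldsymbol w_1$ and $\boldsymbol w_2$ be its projections onto the spans of their items. Multiplying these projections by $\sqrt{1+s/\|\boldsymbol w_1\|^2}$ and $\sqrt{1-s/\|\boldsymbol w_2\|^2}$, respectively, preserves the norm.

The function $x\mapsto H(v\sqrt x-\tau)^2$ is convex, and strictly convex where it is positive. So $\mathcal F$ is strictly convex in $s$ near $s=0$, and there are points arbitrarily close to the equilibrium with larger $\mathcal F$. Solutions from those points cannot converge to the equilibrium, which is therefore not asymptotically stable. ∎
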